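\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\tW}{\widetilde W}
\newcommand{\tz}{\widetilde z}
\newcommand{\ts}{\tilde\sigma}

\title{Deep OptEq Is Convex Optimization at Every Depth,\\ at the Price of Twice the Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Optimization Induced Equilibrium Network (OptEq) is an implicit model built from relaxed proximal layers. Xie et al.\ found a convex problem solved by its equilibrium when there are one or two layers. For more layers they found one only in the limit of vanishing relaxation. In this paper, we give an explicit convex objective for every depth and every relaxation parameter. Individual layers may be expansive: only the product of their Lipschitz bounds has to be at most one, and this threshold is sharp. Below the threshold, we show that a deep OptEq with $N$ neurons is exactly a one-layer OptEq with $2N$ neurons, with a bound on the condition number that has no depth factor. ReLU networks remain ReLU networks, and other activations are replaced by explicit linear images of their graphs. We then prove that both costs are necessary. For almost every ReLU OptEq with skip connections and at least three layers, and inputs of dimension at least $N$, a contractive one-layer model needs $2N-5$ neurons to reproduce even one scalar output. For $\tanh$, no contractive one-layer $\tanh$ model of any width can do so.
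\end{abstract}

\section{Introduction}

Implicit models define their output by an equation rather than by a finite computation. Deep equilibrium models (DEQs) \cite{bai} and their monotone variants \cite{winston,revay} use a fixed point equation. It is useful to know when this equation is the optimality condition of a convex problem, because an objective can be interpreted, regularized and minimized by standard algorithms. Xie et al.\ \cite{xie} designed OptEq for this purpose. Its layers are proximal operators mixed with the identity through a parameter $\alpha$. Their main theorem shows that the equilibrium of $L$ such layers satisfies a monotone inclusion. They derive a convex problem for $L\le2$, and for larger $L$ in the limit $\alpha\to0$. This leaves out $L\ge3$ at a fixed $\alpha$, which is the regime of their experiments.

Earlier work explains why three layers are harder. Baillon, Combettes and Cominetti \cite{bcc12} proved that the cycles of projections onto three or more convex sets cannot be described as the minimizers, over the product of the sets, of a function independent of the sets. Cycles have since been described by games \cite{cp}, by dual inclusions \cite{abrw} and by limits of vanishing relaxation \cite{bcc14,crw}. The objective in \cite[Prop.~2]{revay} sees only the symmetric part of a rescaled weight matrix, so in general it does not describe an asymmetric model. Gap functions avoid these obstacles. Self-dual principles \cite{ghoussoub} turn monotone inclusions into convex problems by means of conjugate functions. The implicit Lagrangian \cite{ms} and the D-gap function \cite{ytf,konnov} are smooth alternatives, whose convexity for strongly monotone affine complementarity problems goes back to Peng \cite{peng}. Our first objective is of D-gap type, and we claim no novelty for this form.

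A related line of work simulates asymmetric networks by energy-based ones. The models of \cite{zach,scellier} approximate feedforward networks in a limit of weak feedback. The construction in \cite{scurria} doubles the state of a non-conservative system, but its energy is of saddle type. For a different constraint, Emami et al.\ \cite{emami} showed that unitary recurrent networks match contractive ReLU ones with twice the states, and proved converse results. Our results for symmetric equilibrium models follow a similar pattern.

In this paper, we recover an exact convex problem from deep OptEq and determine what it costs to write that problem as a single layer. Our contributions are the following.
\begin{itemize}
\item For all $L$ and $\alpha$, the equilibria are exactly the minimizers of an explicit convex function. We replace the layerwise norm assumption of \cite{xie} by a weaker product condition and show that it is sharp (Theorem~\ref{thm:convex}).
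\item When the product condition is strict, a deep OptEq with $N$ neurons equals a one-layer OptEq with $2N$ neurons on all inputs. This gives an exact counterpart of the asymptotic link between deep and wide models in \cite{xie}, and the contraction gap shrinks by at most a factor of two (Theorem~\ref{thm:collapse}).
\item For every $L\ge3$, the count $2N$ is optimal up to an additive term independent of the widths, even if the single layer may choose its own activations. For $\tanh$, the activation cannot be kept at any width (Theorem~\ref{thm:lower}).
\end{itemize}
The paper is theoretical. The proofs of the lemmas and theorems are in the appendix.

\section{Deep OptEq in Neuron Coordinates}

\subsection{Preliminaries and Notations}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the operator norm, and $t_+=\max\{t,0\}$. For positive weights $\pi_i$, let $\|u\|_\pi^2=\sum_i\pi_iu_i^2$. The conjugate of $f$ is $f^*(t)=\sup_v\{tv-f(v)\}$. A proper closed convex $f$ is $\mu$-strongly convex if and only if $f^*$ is finite and has a $1/\mu$-Lipschitz derivative \cite[Thm.~5.26]{beck}. Activations act entrywise and always satisfy the following assumption.

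\begin{assumption}\label{asm:sigma}
The activation $\sigma:\R\to\R$ is nondecreasing and $1$-Lipschitz.
\end{assumption}

Fix $\alpha\in(0,1]$. Given an input $x\in\R^d$, the layers of a deep OptEq are
\[
f_l(z)=\alpha W_l^\top\sigma(W_lz+U_lx+b_l)+(1-\alpha)z,
\qquad W_l\in\R^{n_l\times m},\quad l=1,\dots,L .
\]
An \emph{equilibrium} is a tuple $\tz=(z_1,\dots,z_L)$ with $z_l=f_l(z_{l-1})$, where $z_0=z_L$. There are $N=\sum_ln_l$ neurons, and $l(i)$ is the layer of neuron $i$. Let $\tW=\operatorname{diag}(W_1,\dots,W_L)$, let $q\in\R^N$ stack the vectors $U_lx+b_l$, and let $P$ be the cyclic shift $(P\tz)_l=z_{l-1}$. The equilibrium equation is
\begin{equation}\label{eq:deep}
\tz=\alpha\tW^\top\sigma(\tW P\tz+q)+(1-\alpha)P\tz .
\end{equation}
If all $\|W_l\|_2\le1$, then \cite[Thm.~2]{xie} gives $0\in\partial\Phi(\tz)+(I-P)\tz$, where $\Phi$ is a sum of Moreau envelopes. The term $(I-P)\tz$ is a gradient only for $L\le2$.

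\subsection{The Gain of a Deep OptEq}
We constrain the layers jointly.

\begin{assumption}\label{asm:gain}
There are numbers $\gamma_l>0$ with $\|W_l\|_2^2\le\gamma_l$ whose \emph{gain}
$g=\prod_{l=1}^L(1-\alpha+\alpha\gamma_l)$ is at most $1$.
\end{assumption}

The hypothesis of \cite[Thm.~2]{xie} is the case $\gamma_l\equiv1$, and the hypothesis of \cite[Thm.~3]{xie} implies that we can take $g<1$. Assumption~\ref{asm:gain} also allows layers that are not proximal operators of convex functions, as with $\alpha=1$ and $\gamma=(4,4,1/16)$.

Define $\rho>0$ by
\begin{equation}\label{eq:rho}
\prod_{l=1}^L\kappa_l=1,\qquad \kappa_l=1-\alpha+\alpha\gamma_l/\rho .
\end{equation}
The product decreases strictly from $\infty$ to $(1-\alpha)^L$ as $\rho$ grows. Hence $\rho$ is unique, $\rho\le1$, and $\rho<1$ exactly when $g<1$. Put $r_0=1$ and $r_l=\kappa_1\cdots\kappa_l$, and give neuron $i$ the weight
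\[
\pi_i=\frac1{r_{l(i)-1}\,r_{l(i)}} .
\]
If all $\gamma_l$ equal $\gamma$, then simply $\rho=\gamma$ and $\pi_i=1$. Finally, let
\[
G=\alpha P\bigl(I-(1-\alpha)P\bigr)^{-1},\qquad K=\tW G\tW^\top,\qquad R=P^{-1}G\tW^\top .
\]

\begin{lemma}[Neuron Coordinates]\label{lem:neuron}
The map $u\mapsto Ru$ is a bijection from the solutions of
\begin{equation}\label{eq:neuron}
u=\sigma(Ku+q)
\end{equation}
onto the solutions of Eq.~\eqref{eq:deep}. Under Assumption~\ref{asm:gain}, $\|Ku\|_\pi\le\rho\|u\|_\pi$ for all $u\in\R^N$.
\end{lemma}

\section{Recover an Exact Convex Problem at Every Depth}

This section states our two positive results. Let $\ts(t)=\int_0^t\sigma$, and define two convex functions of one variable:
\[
\ts_\pm=\Bigl(\ts^*\pm\frac\rho2(\cdot)^2\Bigr)^* .
\]
The function $\ts_+$ is finite, and so is $\ts_-$ when $\rho<1$.

\begin{theorem}[Exact Convex Objective of Deep OptEq]\label{thm:convex}
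Let $L\ge1$ and $\alpha\in(0,1]$, and let Assumptions~\ref{asm:sigma} and~\ref{asm:gain} hold. With $a=Ku+q$, define
\begin{equation}\label{eq:E}
E(u)=\sum_{i=1}^N\pi_i\Bigl[\rho u_i^2+\ts_-(a_i-\rho u_i)-\ts_+(a_i+\rho u_i)\Bigr].
\end{equation}
\begin{enumerate}
\item[(i)] $E$ is convex, satisfies $E(u)\ge\frac\rho2\|u-\sigma(Ku+q)\|_\pi^2$, and vanishes exactly at the solutions of Eq.~\eqref{eq:neuron}. Thus, whenever an equilibrium exists, the set of equilibria is $R(\operatorname{argmin}E)$.
\item[(ii)] If $g<1$, there is exactly one equilibrium. Moreover, $E$ has a Lipschitz gradient and is $\frac{2\rho(1-\rho)}{1+\rho}$-strongly convex for $\|\cdot\|_\pi$.
\item[(iii)] The condition $g\le1$ is sharp. For any positive $\gamma_1,\dots,\gamma_L$ with $g>1$, some ReLU OptEq with $\|W_l\|_2^2=\gamma_l$ has exactly two equilibria. They are not an affine image of the set of minimizers of any convex function.
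\end{enumerate}
\end{theorem}

Only scalar conjugates occur in Eq.~\eqref{eq:E}. For ReLU and $g<1$, the objective is
\[
E(u)=\rho\|u\|_\pi^2+\frac{\|(a-\rho u)_+\|_\pi^2}{2(1-\rho)}-\frac{\|(a+\rho u)_+\|_\pi^2}{2(1+\rho)} ,
\]
which is a rescaled implicit Lagrangian \cite{ms}. At $g=1$, the middle term becomes the constraint $a\le u$. There is no conflict with \cite{bcc12}, because the coupling between the layers in $E$ depends on the layers themselves.

Each neuron enters $E$ through two nonlinear terms. The next theorem shows that these terms can serve as the neurons of a single layer. In this layer, each neuron may have its own activation.

\begin{theorem}[Exact Equivalence of Deep and Wide OptEq]\label{thm:collapse}
Let Assumptions~\ref{asm:sigma} and~\ref{asm:gain} hold with $g<1$. There are activations $\hat\sigma_1,\dots,\hat\sigma_{2N}$ satisfying Assumption~\ref{asm:sigma}, a matrix $\hat W\in\R^{2N\times2N}$ with
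\[
\|\hat W\|_2^2\le\frac{1+\rho}2 ,
\]
and $\hat U,\hat b,\hat R$, all independent of $x$, with the following property. For every $x\in\R^d$, the equilibrium of the deep OptEq is $\hat R\hat z$, where $\hat z$ is the unique solution of the one-layer OptEq
\begin{equation}\label{eq:wide}
\hat z=\hat W^\top\hat\sigma(\hat W\hat z+\hat Ux+\hat b).
\end{equation}
The graph of each $\hat\sigma_j$ is an explicit linear image of the graph of $\sigma$. If $\sigma$ is ReLU, then every $\hat\sigma_j$ is ReLU.
\end{theorem}

Eq.~\eqref{eq:wide} is the optimality condition of
\[
\min_{\hat z}\ \frac12\|\hat z\|^2-\sum_{j=1}^{2N}\int_0^{(\hat W\hat z+\hat Ux+\hat b)_j}\hat\sigma_j(t)\,dt .
\]
This objective is $1$-smooth and $\frac{1-\rho}2$-strongly convex. Its condition number is therefore at most $2/(1-\rho)$, whatever $L$ and $\alpha$ are. Accelerated gradient methods apply once $\hat W$ has been formed, which is done once for all inputs. The state has dimension $2N$, whereas the limiting wide model of \cite[Thm.~3]{xie} keeps dimension $m$.

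\begin{remark}\label{rem:two}
For $L\le2$, $N$ neurons suffice. In this case $K$ is symmetric, so $\|K\|_2\le\rho$. Eq.~\eqref{eq:neuron} is equivalent to $u=\hat\sigma(Su+q/2)$, where $S=(I+K)/2\succ0$ and $\hat\sigma$ has graph $\{(\frac{a+\sigma(a)}2,\sigma(a)):a\in\R\}$. Take $\hat W=S^{1/2}$ and $\hat z=\hat Wu$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:convex}(i),(ii) and Theorem~\ref{thm:collapse} use $K$ only through the bound in Lemma~\ref{lem:neuron}. They extend to the monotone DEQs of \cite{winston,revay}, for which $I-K$ is strongly monotone in some norm $\|\cdot\|_\pi$. Indeed, $K_\eta=(1-\eta)I+\eta K$ has $\pi$-norm below $1$ for small $\eta>0$. Eq.~\eqref{eq:neuron} is equivalent to $u=\sigma_\eta(K_\eta u+\eta q)$, where $\sigma_\eta$ has graph $\{(\eta a+(1-\eta)\sigma(a),\sigma(a)):a\in\R\}$ and satisfies Assumption~\ref{asm:sigma}.
\end{remark}

\section{The Price of a One-Layer Form}

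Theorem~\ref{thm:collapse} doubles the neurons and may change the activation. We now show that neither can be avoided, even in a larger class of models. A \emph{symmetric model} with $n$ neurons is an equation
\begin{equation}\label{eq:sym}
p=\hat\sigma(Sp+Vx+h),\qquad S=S^\top\in\R^{n\times n},\quad\|S\|_2<1,
\end{equation}
in which every $\hat\sigma_j$ satisfies Assumption~\ref{asm:sigma} and has one-sided derivatives everywhere. It \emph{computes} a function $y$ if $y(x)$ is a fixed affine function of $(p(x),x)$ for all $x$. With such activations, the class contains every one-layer OptEq with $\|\hat W\|_2<1$, through $S=\hat W\hat W^\top$. By Lemma~\ref{lem:neuron}, it also contains every two-layer OptEq with $g<1$.

We say that $\sigma$ has a \emph{corner} if at some point its two one-sided derivatives exist and differ. ReLU, leaky ReLU and hard $\tanh$ are examples.

\begin{theorem}[Optimality of the Wide Form]\label{thm:lower}
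Fix $\sigma$, $\alpha\in(0,1]$, $L\ge3$, $m\ge2$, widths $n_l\ge2$, $d\ge N$, and positive $\gamma_l$ with $g<1$. For Lebesgue almost every choice of $(W_l,U_l,b_l)_{l=1}^L$ with $\|W_l\|_2^2\le\gamma_l$ and of $v\in\R^m$, the scalar output $y(x)=v^\top z_0(x)$ of the deep OptEq has the following properties.
\begin{enumerate}
\item[(i)] If $\sigma$ has a corner, the number $n$ of neurons of any symmetric model that computes $y$ satisfies
\[
n\ge 2N-5\quad\text{if }\alpha<1,\qquad\qquad n\ge2N-2L-2\quad\text{if }\alpha=1 .
\]
\item[(ii)] If $\sigma=\tanh$, no symmetric model whose activations are all $\tanh$ computes $y$.
\end{enumerate}
\end{theorem}

For generic ReLU networks with skip connections, the smallest one-layer form thus has at most $N$ neurons when $L\le2$, and between $2N-5$ and $2N$ neurons when $L\ge3$. The theorem assumes no relation between the neurons of the two models.

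For (i), we differentiate both models repeatedly, each time removing one corner from the deep model. We show that the symmetric model can almost always be made to lose two corners in such a step. For (ii), we use the Ax--Schanuel theorem to show that a $\tanh$ model must contain copies of the original neurons. These copies then force a diagonal rescaling of $K$ to be symmetric.

\begin{remark}
Smoothness is not the obstacle in (ii). When the $\gamma_l$ are equal, Theorem~\ref{thm:collapse} preserves the analytic activation $\frac12(a+\sqrt{a^2+4})$. Its graph is $\{u>0,\ u(u-a)=1\}$, and both maps in Eq.~\eqref{eq:graphs} below preserve this set.
\end{remark}

\section{Conclusions}
We have shown that the equilibria of a deep OptEq solve an explicit convex problem at every depth and relaxation, up to the sharp threshold $g=1$. Below the threshold, the network is a well-conditioned single layer with twice as many neurons, and from three layers on the factor two is necessary. We have not determined the best additive terms in Theorem~\ref{thm:lower}(i), or whether a one-layer form exists at $g=1$.

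\appendix
\section*{Appendix}

\section{Proofs for the Convex Objective}

\subsection{Proof of Lemma~\ref{lem:neuron}}
\begin{proof}
The relation $\tz=Ru$ is equivalent to $\tz=(1-\alpha)P\tz+\alpha\tW^\top u$, and it implies $Ku=\tW P\tz$. So $R$ maps solutions of Eq.~\eqref{eq:neuron} to solutions of Eq.~\eqref{eq:deep}, with inverse $\tz\mapsto\sigma(\tW P\tz+q)$.

Now take any $u$, with blocks $u_{[l]}$, and let $\tz=Ru$. Then $\|z_l\|\le(1-\alpha)\|z_{l-1}\|+\alpha\sqrt{\gamma_l}\,\|u_{[l]}\|$. The Cauchy--Schwarz inequality gives
\[
\|z_l\|^2\le\kappa_l\bigl[(1-\alpha)\|z_{l-1}\|^2+\alpha\rho\|u_{[l]}\|^2\bigr].
\]
Divide by $r_l^2=\kappa_lr_{l-1}r_l$ and substitute $1-\alpha=\kappa_l-\alpha\gamma_l/\rho$:
\[
\frac{\|z_l\|^2}{r_l^2}-\frac{\|z_{l-1}\|^2}{r_{l-1}^2}
\le\frac{\alpha}{\rho\,r_{l-1}r_l}\Bigl[\rho^2\|u_{[l]}\|^2-\gamma_l\|z_{l-1}\|^2\Bigr].
\]
The left sides sum to zero, because $z_L=z_0$ and $r_L=r_0=1$. Since $(Ku)_{[l]}=W_lz_{l-1}$, we obtain
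\[
\|Ku\|_\pi^2\le\sum_l\frac{\gamma_l\|z_{l-1}\|^2}{r_{l-1}r_l}\le\rho^2\|u\|_\pi^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}
\begin{proof}
\emph{Zeros.} Fix scalars $u,a$ and let $\theta(w)=\ts^*(w)-aw$. This function is $1$-strongly convex, and its minimizer is $w_0=\sigma(a)$. Expanding the squares shows that the bracket in Eq.~\eqref{eq:E} equals
\[
\sup_w\Bigl\{\frac\rho2(w-u)^2-\theta(w)\Bigr\}+\inf_w\Bigl\{\frac\rho2(w-u)^2+\theta(w)\Bigr\}.
\]
The supremum is at least $\frac\rho2(w_0-u)^2-\theta(w_0)$, and the infimum is at least $\theta(w_0)$. This proves the lower bound on $E$. If $u=w_0$, then $\theta(w)\ge\theta(w_0)+\frac12(w-w_0)^2$ and $\rho\le1$ show that both extrema are attained at $w_0$. The bracket is then zero. Hence $E$ vanishes exactly at the solutions of Eq.~\eqref{eq:neuron}, and Lemma~\ref{lem:neuron} identifies these with the equilibria.

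\emph{Convexity.} The function $\ts_+$ has a $\frac1{1+\rho}$-Lipschitz derivative, so $\chi(t)=\frac{t^2}{2(1+\rho)}-\ts_+(t)$ is convex. Write
\[
E(u)=\Bigl[\rho\|u\|_\pi^2-\frac{\|a+\rho u\|_\pi^2}{2(1+\rho)}\Bigr]
+\sum_i\pi_i\bigl[\ts_-(a_i-\rho u_i)+\chi(a_i+\rho u_i)\bigr].
\]
The sum is convex, since $a$ is affine in $u$. The first bracket is quadratic. By Lemma~\ref{lem:neuron}, its second derivative in a direction $w$ is
\[
2\rho\|w\|_\pi^2-\frac{\|Kw+\rho w\|_\pi^2}{1+\rho}
\ge\Bigl(2\rho-\frac{4\rho^2}{1+\rho}\Bigr)\|w\|_\pi^2=\frac{2\rho(1-\rho)}{1+\rho}\|w\|_\pi^2 .
\]
This proves (i) and the modulus in (ii). If $\rho<1$, then $\ts_-$ has a $\frac1{1-\rho}$-Lipschitz derivative, and $u\mapsto\sigma(Ku+q)$ is a contraction for $\|\cdot\|_\pi$. This completes (ii).

\emph{Sharpness.} Take $m=n_l=1$, $W_l=\sqrt{\gamma_l}$, $U_l=0$ and $b_l=-\sqrt{\gamma_l}$. Then $f_l(z)=(1-\alpha)z+\alpha\gamma_l(z-1)_+$ is convex and nondecreasing, so $f=f_L\circ\dots\circ f_1$ is convex. It equals $(1-\alpha)^Lz$ for $z\le1$ and has slope $g>1$ for large $z$. The convex function $f(z)-z$ is zero at $0$, is negative at $1$, and tends to $+\infty$. So it has exactly two zeros. A two-point set is not convex, which proves (iii).
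\end{proof}

\section{Proof for the One-Layer Form}
\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
Let $\Lambda=\operatorname{diag}(\sqrt{\pi_i})$ and $\bar K=\Lambda K\Lambda^{-1}$. Then $\|\bar K\|_2\le\rho<1$.

\emph{Step 1: the activations.} For $a\in\R$ and $u=\sigma(a)$, define
\begin{equation}\label{eq:graphs}
\hat\sigma_i\Bigl(\sqrt{\pi_i}\,\frac{\rho u+a}{\sqrt{1+\rho}}\Bigr)=\sqrt{\pi_i}\sqrt{1+\rho}\;u,
\qquad
\hat\sigma_{N+i}\Bigl(\sqrt{\pi_i}\,\frac{\rho u-a}{\sqrt{1-\rho}}\Bigr)=\sqrt{\pi_i}\,\frac{u-a}{\sqrt{1-\rho}} .
\end{equation}
Both arguments are bi-Lipschitz bijections of $\R$ as functions of $a$, so the activations are well defined. A difference quotient $s\in[0,1]$ of $\sigma$ becomes $\frac{(1+\rho)s}{1+\rho s}$ for $\hat\sigma_i$ and $\frac{1-s}{1-\rho s}$ for $\hat\sigma_{N+i}$. Both lie in $[0,1]$, so Assumption~\ref{asm:sigma} holds. These formulas also show that the existence of one-sided derivatives is inherited from $\sigma$. If $\sigma$ is ReLU, checking $a\ge0$ and $a\le0$ shows that both new activations are ReLU.

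Let $u$ solve Eq.~\eqref{eq:neuron}, and put $\bar u=\Lambda u$ and $\bar a=\bar K\bar u+\Lambda q$. By Eq.~\eqref{eq:graphs}, the vectors
\[
t=\begin{bmatrix}(\rho\bar u+\bar a)/\sqrt{1+\rho}\\(\rho\bar u-\bar a)/\sqrt{1-\rho}\end{bmatrix},
\qquad
p=\begin{bmatrix}\sqrt{1+\rho}\,\bar u\\(\bar u-\bar a)/\sqrt{1-\rho}\end{bmatrix}
\]
satisfy $p=\hat\sigma(t)$. They have the form $t=F\bar u+F_0q$ and $p=A\bar u+A_0q$ for fixed matrices, where
\[
F=\begin{bmatrix}F_+\\F_-\end{bmatrix},\qquad
F_\pm=\frac{\rho I\pm\bar K}{\sqrt{1\pm\rho}},\qquad
A=\begin{bmatrix}\sqrt{1+\rho}\,I\\F_-+\sqrt{1-\rho}\,I\end{bmatrix}.
\]

\emph{Step 2: a symmetric matrix with $SA=F$.} The asymmetric contributions of the two halves cancel:
\[
F^\top A=(\rho I+\bar K^\top)+F_-^\top F_-+(\rho I-\bar K^\top)=2\rho I+F_-^\top F_-=:Q\succ0 .
\]
Thus $S_0=FQ^{-1}F^\top$ is positive semidefinite and $S_0A=F$. (This is the minimal positive extension of Krein \cite{krein}.) Moreover,
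\begin{align*}
\frac{2\rho}{1+\rho}Q-F^\top F
&=\frac{4\rho^2I-(\rho I-\bar K)^\top(\rho I-\bar K)-(\rho I+\bar K)^\top(\rho I+\bar K)}{1+\rho}\\
&=\frac{2(\rho^2I-\bar K^\top\bar K)}{1+\rho}\succeq0 .
\end{align*}
Hence $\|S_0\|_2=\|FQ^{-1/2}\|_2^2\le\frac{2\rho}{1+\rho}$. Let $\Pi$ be the orthogonal projector onto $(\operatorname{range}A)^\perp$, and set
\[
S=S_0+\varepsilon\Pi,\qquad\varepsilon=\frac{1+\rho}2-\frac{2\rho}{1+\rho}>0 .
\]
Then $SA=F$ and $\|S\|_2\le\frac{1+\rho}2$. If $w^\top Sw=0$, then $w=Aw'$ for some $w'$, and $0=F^\top w=Qw'$, so $w=0$. Therefore $S\succ0$.

\emph{Step 3: the layer.} Since $SA=F$, we have $t=Sp+(F_0-SA_0)q$. The last term is affine in $x$; call it $\hat Ux+\hat b$. Put $\hat W=S^{1/2}$ and $\hat z=\hat Wp$. Then $p=\hat\sigma(t)$ gives Eq.~\eqref{eq:wide}, whose solution is unique because $\|\hat W\|_2<1$. The equilibrium $Ru$ equals $\hat R\hat z$ with $\hat R=(1+\rho)^{-1/2}R\Lambda^{-1}[\,I\ \ 0\,]\hat W^{-1}$.
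\end{proof}

\section{Proofs for the Lower Bounds}

For almost all $U_l$, the map $x\mapsto q$ is onto $\R^N$. We restrict $x$ to an affine subspace on which it is bijective and use $q$ as the input. The \emph{target} is then
\[
a=Ku+q,\qquad u=\sigma(a),\qquad y=c^\top u,
\]
where $c^\top=\widetilde v^\top G\tW^\top$ and $\widetilde v=(v,0,\dots,0)$. The \emph{simulator} is a symmetric model $t=Sp+Vq+h$, $p=\hat\sigma(t)$, that computes $y$.

Fix a set $Z$ of target neurons. If $\alpha<1$, it has one neuron from each of the layers $1,2,3$. If $\alpha=1$, it has two neurons from every layer. Theorem~\ref{thm:lower}(i) asserts that $n\ge2N-|Z|-2$.

\subsection{Auxiliary Lemmas}
If $D$ is diagonal with entries in $[0,1]$, then $I-DK$ is invertible by Lemma~\ref{lem:neuron}. Define
\[
K^D=K(I-DK)^{-1},\qquad (c^D)^\top=c^\top(I-DK)^{-1}.
\]
Part (b) of the next lemma says that $K^D$ fails Kolmogorov's cycle criterion for symmetrizability.

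\begin{lemma}[Generic Asymmetry]\label{lem:generic}
Let $\Sigma\subset[0,1]$ be finite. For almost all $(W_1,\dots,W_L,v)$, the following hold for every diagonal $D$ with entries in $\Sigma$.
\begin{enumerate}
\item[(a)] $c_i^D\ne0$, provided that $\alpha<1$ or that $D$ has a positive entry in each of the layers $l(i)+1,\dots,L$.
\item[(b)] Let $i,j,k$ be distinct, with $D_{ii}=D_{jj}=D_{kk}=0$. Then
\[
K^D_{ij}K^D_{jk}K^D_{ki}\ne K^D_{ji}K^D_{kj}K^D_{ik},
\]
provided that $D$ is positive on $Z$, or that $\alpha<1$ and $i,j,k$ lie in three different layers.
\end{enumerate}
\end{lemma}

\begin{proof}
These are finitely many conditions, each saying that a rational function of the parameters is nonzero. It suffices to verify each one at a single point.

Let $w_i^\top$ be the row of $W_{l(i)}$ that belongs to neuron $i$. Put
\[
T_l=(1-\alpha)I+\alpha\sum_{i:\,l(i)=l}D_{ii}w_iw_i^\top,\qquad T=\operatorname{diag}(T_1,\dots,T_L),
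\]
and $\Gamma=(G^{-1}-\tW^\top D\tW)^{-1}=\alpha(P^{-1}-T)^{-1}$. The identity $X(I-YX)^{-1}=(I-XY)^{-1}X$ gives $G\tW^\top(I-DK)^{-1}=\Gamma\tW^\top$. If all $\|T_l\|_2<1$, these inverses exist and
\begin{equation}\label{eq:green}
K^D_{ij}=w_i^\top\Gamma_{l(i)l(j)}w_j,\qquad
c_i^D=v^\top\Gamma_{1\,l(i)}w_i,\qquad
\Gamma_{ll'}=\alpha\!\!\sum_{\substack{\nu\ge0\\ \nu\equiv l-l'-1}}\!\!T_{l-1}\cdots T_{l-\nu}.
\end{equation}
Here layer indices and congruences are modulo $L$, and the empty product is $I$.

(a) Let $v$ and all rows equal one short nonzero vector. It is an eigenvector of every $T_l$, with a nonnegative eigenvalue, so all terms in the series for $c_i^D$ are nonnegative. The first term is $\alpha v^\top T_L\cdots T_{l(i)+1}w_i$, which is positive under the stated condition.

(b) Setting all but two columns of the weights to zero, we may assume $m=2$. The matrix $\Gamma$ does not depend on $w_i,w_j,w_k$. We choose the other rows so that $T_l=\tau I$ for all $l$, with $0<\tau<1$. If $\alpha<1$, set them to zero. If $\alpha=1$, use two suitable orthogonal rows from $Z$ in each layer and set the rest to zero. Then
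\[
\Gamma_{ll'}=\frac{\alpha\,\tau^{[l-l'-1]}}{1-\tau^L}\,I,
\]
where $[\cdot]$ is the residue in $\{0,\dots,L-1\}$.

If the three layers are different, take $w_i=w_j=w_k\ne0$. The exponents of $\tau$ sum to $L-3$ for one orientation of the triangle and to $2L-3$ for the other. So the two products differ.

Otherwise, relabel so that $l(i)=l(j)=l$. Choose two layers in $\{1,2,3\}\setminus\{l\}$. By changing their rows in $Z$, make their matrices $T_{l'}$ equal to $\tau I+\varepsilon e_1e_1^\top$ and $\tau I+\varepsilon(e_1+e_2)(e_1+e_2)^\top$. These do not commute, so $H=T_{l-1}\cdots T_{l-L+1}$ is not symmetric. By Eq.~\eqref{eq:green}, $X:=\Gamma_{ll}=\alpha(H^{-1}-\tau I)^{-1}$ is not symmetric either. For small $\varepsilon>0$, every block of $\Gamma$ has a positive definite symmetric part.

Take any $w_j\ne0$. The vector $(X-X^\top)w_j$ is nonzero, as $m=2$, and is orthogonal to $w_j$. The vector $(X+X^\top)w_j$ is not orthogonal to $w_j$. Hence $Xw_j$ and $X^\top w_j$ are linearly independent. Choose $w_i\ne0$ orthogonal to $Xw_j$, so that $K^D_{ij}=0\ne K^D_{ji}$. The blocks of $\Gamma$ are invertible, so some $w_k$ makes both $K^D_{kj}$ and $K^D_{ik}$ nonzero. The left product is then zero and the right one is not.
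\end{proof}

The \emph{tangent} of a model at an input $q^0$ is obtained by deleting the bias and replacing each activation by its one-sided directional derivative at its preactivation for $q^0$. Each activation of a tangent is linear on both half-lines. We call the neuron \emph{bent} if the two slopes differ, and \emph{straight} otherwise. Taking a further tangent straightens exactly those bent neurons whose preactivation is nonzero.

\begin{lemma}[Tangents]\label{lem:tangent}
Suppose that the required one-sided derivatives exist at $q^0$. Then the tangent of the simulator computes the output of the tangent of the target, with a readout that is linear in $(p,q)$.
\end{lemma}

\begin{proof}
The quotient $p^\varepsilon=(p(q^0+\varepsilon q)-p(q^0))/\varepsilon$ solves $p^\varepsilon=\hat\sigma^\varepsilon(Sp^\varepsilon+Vq)$, where
\[
\hat\sigma^\varepsilon(w)=\bigl(\hat\sigma(t(q^0)+\varepsilon w)-\hat\sigma(t(q^0))\bigr)/\varepsilon .
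\]
These activations are $1$-Lipschitz and converge pointwise, as $\varepsilon\downarrow0$, to the tangent activations $\hat\sigma^0$. If $p^0$ is the state of the tangent at $q$, then
\[
(1-\|S\|_2)\|p^\varepsilon-p^0\|\le\|(\hat\sigma^\varepsilon-\hat\sigma^0)(Sp^0+Vq)\|\to0 .
\]
The same argument applies to the target in the norm $\|\cdot\|_\pi$. It remains to take difference quotients in the readout identity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(i)}
\begin{proof}
Let $\sigma$ have a corner at $a^0$, with right and left slopes $s^+\ne s^-$. Take parameters as in Lemma~\ref{lem:generic} for $\Sigma=\{0,s^+,s^-\}$. Pass to the tangents of both models at $q^0=a^0\mathbf1-\sigma(a^0)K\mathbf1$. All $N$ target neurons are now bent, with slopes $s^\pm$. We will straighten them one at a time by taking further tangents, and count the simulator neurons that become straight.

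At a given stage, let $\cI$ and $\cJ$ be the sets of bent neurons of the target and of the simulator. Let $D$ be the diagonal matrix that holds the slopes of the straight target neurons and is zero on $\cI$. We keep the names $y$ and $\hat\sigma$ for the current output and simulator activations. Call $i\in\cI$ \emph{visible} if $i$ and $D$ satisfy the condition in Lemma~\ref{lem:generic}(a).

\emph{Step 1: a linear lifting.} Let $\mathcal X$ be the vector space of triples $\xi=(a,u,q)$ such that $a=Ku+q$, the vector $q$ is supported on $\cI$, and $u_k=D_{kk}a_k$ for all $k\notin\cI$. The activation of the bent neurons is not imposed. The pair $(a_\cI,u_\cI)$ can be chosen freely and determines $\xi$. Indeed, $(I-DK)u$ is $u_\cI$ padded with zeros, and therefore
\begin{equation}\label{eq:reduced}
q_\cI=a_\cI-K^D_{\cI\cI}u_\cI .
\end{equation}
For $i\in\cI$, define $\xi_i^\pm\in\mathcal X$ by $(a_\cI,u_\cI)=\pm(e_i,s^\pm e_i)$. These are true states of the target, and they form a basis of $\mathcal X$. Let $\Theta$ be the linear map that sends each $\xi_i^\pm$ to the simulator state $(t,p)$ at the same input.

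By linearity, for every $\xi\in\mathcal X$ the pair $(t,p)=\Theta\xi$ satisfies $t=Sp+Vq$, obeys the activations of all straight neurons, and has readout $c^\top u$. Consequently,
\begin{equation}\label{eq:star}
\text{if $p_j=\hat\sigma_j(t_j)$ for all $j\in\cJ$, then $c^\top u=y(q)$.}
\end{equation}
To test this equality, let $(a^*,u^*)$ be the true target state at $q$. Write $u^*=D'a^*$, where $D'$ agrees with $D$ off $\cI$, and for $k\in\cI$ we set $D'_{kk}=s^+$ if $a_k^*\ge0$ and $D'_{kk}=s^-$ otherwise. Then $u-D'a$ is supported on $\cI$, and
\begin{equation}\label{eq:defect}
u-D'a=(I-D'K)(u-u^*),\qquad c^\top u-y(q)=(c^{D'})^\top(u-D'a).
\end{equation}
If $i$ is visible, then $c_i^{D'}\ne0$ by Lemma~\ref{lem:generic}(a).

\emph{Step 2: for each visible $i$, some $j\in\cJ$ has preactivations of strictly opposite signs in $\Theta\xi_i^+$ and $\Theta\xi_i^-$.} Suppose not. The activations are additive on each closed half-line, so $\xi=\xi_i^++\xi_i^-$ satisfies the hypothesis of \eqref{eq:star}. But this $\xi$ has $a_\cI=0$ and $u-D'a=(s^+-s^-)e_i$. Eq.~\eqref{eq:defect} gives $c^\top u\ne y(q)$, a contradiction.

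\emph{Step 3: if $D$ is positive on $Z$ and $|\cI|\ge3$, then some $\Theta\xi_i^\pm$ has nonzero preactivations at two or more neurons of $\cJ$.} Suppose not. Every $i\in\cI$ is visible. By Step~2, the preactivations of $\Theta\xi_i^+$ and $\Theta\xi_i^-$ then vanish on $\cJ$ except at one common neuron $j(i)$, where their signs are opposite.

We first show that $i\mapsto j(i)$ is injective. Suppose $j(i)=j(k)$ with $i\ne k$. Choose $\xi'\in\{\xi_k^+,\xi_k^-\}$ so that $\Theta\xi'$ and $\Theta\xi_i^-$ have preactivations of the same sign at this neuron. For small $\varepsilon>0$, the triple $\xi=\xi'-\varepsilon\xi_i^-$ satisfies the hypothesis of \eqref{eq:star}. By continuity of the true state in the input, $a_k^*$ has the sign of $a_k=\pm1$. Hence $u-D'a$ is a multiple of $e_i$. This multiple is nonzero: otherwise Eq.~\eqref{eq:defect} would make $\xi$ a true state, whereas $(a_i,u_i)=(\varepsilon,s^-\varepsilon)$ violates the activation. So $c^\top u\ne y(q)$, contradicting \eqref{eq:star}.

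Next, for $\Theta\xi=(t,p)$ and $\Theta\xi'=(t',p')$, define
\[
\omega(\xi,\xi')=\sum_j(t_jp_j'-t_j'p_j).
\]
Straight neurons contribute zero. So do the bent neurons other than the $j(i)$, at which $t_j=p_j=0$. By injectivity, $(t_{j(i)},p_{j(i)})$ is a linear function of $(a_i,u_i)$ alone. This function is invertible, because the images of $\xi_i^+$ and $\xi_i^-$ are nonzero vectors on half-lines of different slopes. If $\delta_i\ne0$ is its determinant, then
\[
\omega(\xi,\xi')=\sum_{i\in\cI}\delta_i(a_iu_i'-a_i'u_i).
\]
When $q=q'=0$, we have $t=Sp$ and $t'=Sp'$, so $\omega=0$ by the symmetry of $S$. By Eq.~\eqref{eq:reduced}, $q=0$ means $a_\cI=K^D_{\cI\cI}u_\cI$. Taking $u_\cI=e_k$ and $u'_\cI=e_i$ yields
\[
\delta_iK^D_{ik}=\delta_kK^D_{ki}\qquad\text{for all }i,k\in\cI .
\]
Multiplying these identities around a triangle in $\cI$ contradicts Lemma~\ref{lem:generic}(b).

\emph{Step 4: counting.} Passing to the tangents at the input of $\xi_i^\pm$ removes exactly $i$ from $\cI$ and gives it the slope $s^\pm$. It removes from $\cJ$ every neuron with a nonzero preactivation in $\Theta\xi_i^\pm$. By Lemma~\ref{lem:tangent}, the new simulator computes the output of the new target.

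First remove the neurons of $Z$, in decreasing order of layer, each time choosing a sign with $s^\pm>0$. Each is visible when it is removed, so by Step~2 each removal costs $\cJ$ at least one neuron. From then on $D$ is positive on $Z$, and all remaining neurons are visible. While $|\cI|\ge3$, Step~3 provides a removal that costs at least two neurons. At most two removals remain, and each costs at least one by Step~2.

There are $N$ removals in total. Each costs at least one neuron, and all but at most $|Z|+2$ cost at least two. Hence $n\ge2N-|Z|-2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(ii)}
We use two published results.
\begin{itemize}
\item \emph{Ax--Schanuel} \cite[Thm.~3]{ax}, for the fraction field of the real analytic functions on $\R^N$. If $\eta_1,\dots,\eta_r$ are real analytic on $\R^N$ and linearly independent over $\mathbb Q$ modulo constants, then the field $\R(\eta_1,\dots,\eta_r,e^{\eta_1},\dots,e^{\eta_r})$ has transcendence degree at least $r+\operatorname{rank}(\partial\eta/\partial q)$ over $\R$.
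\item \emph{Sussmann's lemma} \cite{sussmann}. If finitely many nonconstant affine functions $\ell_\nu$ on $\R^r$ are pairwise distinct up to sign, then the functions $\tanh\ell_\nu$ and the constant $1$ are linearly independent.
\end{itemize}

\begin{proof}
Take parameters as in Lemma~\ref{lem:generic} for $\Sigma=\{0\}$, and suppose that a $\tanh$ simulator exists. By the implicit function theorem, $a,u,t,p$ are real analytic functions of $q\in\R^N$. Since $q=a-K\tanh a$, the Jacobian of $a$ has rank $N$. In particular, the $a_i$ are nonconstant and pairwise distinct up to sign.

\emph{Step 1: linear independence.} Among the functions $a_i$ and $t_j$, choose a basis of their $\mathbb Q$-span modulo constants. Dividing it by a suitable integer, we obtain $\eta_1,\dots,\eta_r$ such that every $a_i$ and $t_j$ is an integer combination of the $\eta_\nu$ plus a constant. The Jacobian of $\eta$ has rank $N$.

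The field $\R(q_1,\dots,q_N,e^{\eta_1},\dots,e^{\eta_r})$ contains the entries of $u=\tanh a$ and $p=\tanh t$. It therefore contains those of $a=Ku+q$ and $t=Sp+Vq+h$, and so it contains every $\eta_\nu$. By Ax--Schanuel, its transcendence degree is at least $N+r$. Its $N+r$ generators are thus algebraically independent.

Consider a real linear relation among $1$, the $q_i$, the $u_i$ and the $p_j$. It is a rational identity in these generators, so it stays true when $q$ and $\eta$ are treated as independent real variables. The coefficients of the $q_i$ must then vanish, and Sussmann's lemma applies to the remaining terms. We conclude that the following functions are linearly independent: the constant $1$, the $q_i$, and one neuron output for each class of nonconstant preactivations that agree up to sign. We use $u_i$ as the representative of the class of $a_i$.

\emph{Step 2: forced symmetry.} Set $B_{ij}=\pm1$ if $t_j=\pm a_i$ identically, and $B_{ij}=0$ otherwise. Let $\mu_i=\sum_jB_{ij}^2$ be the number of copies of neuron $i$ in the simulator. In the basis of Step~1, the coefficient of $u_i$ in $p_j$ is $B_{ij}$.

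Comparing the coefficients of $u_i$ in the readout identity shows that $\mu_i>0$ whenever $c_i\ne0$. Comparing the coefficients of $u_k$ in $\sum_jB_{ij}t_j=\mu_ia_i$ gives $(BSB^\top)_{ik}=\mu_iK_{ik}$. Since $S$ is symmetric,
\begin{equation}\label{eq:mult}
\mu_iK_{ik}=\mu_kK_{ki}\qquad\text{for all }i,k .
\end{equation}

If $\alpha<1$, then all $\mu_i$ are positive by Lemma~\ref{lem:generic}(a) with $D=0$. Multiplying Eq.~\eqref{eq:mult} around three neurons from different layers contradicts Lemma~\ref{lem:generic}(b).

If $\alpha=1$, then $G=P$. Take $i$ in layer $L$ and $k$ in layer $L-1$. For almost all parameters, $c_i=v^\top w_i$ and $K_{ik}=w_i^\top w_k$ are nonzero, while $K_{ki}=0$ because $L\ge3$. This again contradicts Eq.~\eqref{eq:mult}.
\end{proof}

\end{document}
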